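# Finding Graph Clusters at Every Scale Using PageRank Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chung and Tsiatas proposed detecting the clusters of a graph by tuning the jumping constant $\alpha$ until the PageRank variance $\Phi(\alpha)$ is small. We prove that for every graph and every $\alpha$, this variance is within an absolute constant factor of the squared distance from the personalized PageRank matrix to the nearest clustering, with outliers allowed. Moreover, a single hierarchy of clusters, found in polynomial time, achieves this bound for all $\alpha$ at once. No eigengap, balance or clusterability is assumed, and the result holds in each Schatten $p$-norm with $p\ge2$. We also show that the first $k$ Laplacian eigenvectors of any graph can be rounded to $k$ clusters with squared error $O(\sum_j\lambda_{k+1-j}/\lambda_{k+j})$, and that this bound is sharp.

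## 1. Introduction

A large network usually has communities at several resolutions, and it may have none at the resolutions in between. A clustering algorithm returns an answer in either case. One would therefore like a computable quantity that tells how well the network can be clustered at a given resolution, together with clusters that fit together as the resolution changes.

A candidate was introduced in [Chung and Tsiatas 12]. There the resolution is the jumping constant $\alpha$ of personalized PageRank, and the *PageRank variance* $\Phi(\alpha)$ measures how much PageRank vectors move when PageRank is applied to them a second time. Chung and Tsiatas offered $\Phi$ as a measure of inherent cluster structure, and they suggested that its critical points reflect layers of clusters. Their analysis starts from a graph that is assumed to have $k$ well-separated clusters of comparable volume. It leaves open what $\Phi$ means on an arbitrary graph, and whether the clusters for different $\alpha$ can be arranged in layers.

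Most guarantees in spectral clustering also rest on a separation assumption. The structure theorems of [Peng et al. 17, Macgregor and Sun 22] round the first $k$ eigenvectors to clusters with squared error $O(kh_k/\lambda_{k+1})$, where $h_k\ge\lambda_k/2$ is the $k$-way Cheeger constant. Higher-order Cheeger inequalities [Lee et al. 14, Li 26] supply $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. Clusters are derived from a large eigengap in [Davies 82, Oveis Gharan and Trevisan 14], and eigenvalue ratios control the approximation of one eigenvector by a step function in [Kwok et al. 13]. The bound $kh_k/\lambda_{k+1}$ is trivial whenever $\lambda_{k+1}$ is comparable to $\lambda_k$, even if just a few eigenvalues lie nearby. The closest unconditional result that we know comes from random spanning forests [Avena and Gaudillière 18, Pilavcı et al. 21], and we compare it with ours in Section 3. Almost idempotent Markov maps have also been studied, in a different norm, in [Kitaev 24].

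In this paper we show that $\Phi(\alpha)$ determines the error of the best clustering at resolution $\alpha$, up to an absolute constant. Our algorithm, *PageRank-hierarchy*, builds one nested family of clusters that is within a constant factor of optimal for every $\alpha$ (Theorem 4.1). The same method gives a structure theorem for spectral clustering that has no hypothesis on the spectrum (Theorem 7.1). In both results, an eigenvalue that spoils the gap costs only $O(1)$, however many clusters there are. The constants are large, and we have not tried to reduce them.

Section 2 fixes notation, and Section 3 relates the variance to the error of a clustering. The algorithms and the main theorem are in Section 4. Section 5 develops tools for PageRank cuts, and Section 6 proves the theorem. The last section treats spectral clustering and gives examples showing sharpness.

## 2. Preliminaries

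Let $G$ be a connected graph on a set $V$ of $n\ge2$ vertices, with symmetric weights $w_{uv}\ge0$. Loops are allowed. Write $d_v=\sum_uw_{uv}$, $D=\mathrm{diag}(d_v)$, $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\bar S=V\setminus S$. Functions on $V$ carry the inner product $\langle f,g\rangle=\sum_vd_vf(v)g(v)$ and its norm $\|f\|$. The ordinary Euclidean norm is $|\cdot|$. For nonempty $S$, put $x_S=1_S/\sqrt{\mathrm{vol}(S)}$.

Let $P(u,v)=w_{uv}/d_u$. The Laplacian $L=I-P$ is self-adjoint, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$ and energy
$$\mathcal E(f)=\langle f,Lf\rangle=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2.$$

For $0<\alpha<1$ and a seed distribution $s$, the personalized PageRank vector $\rho(\alpha,s)$ is the row vector solving $\rho=\alpha s+(1-\alpha)\rho(I+P)/2$ (see [Andersen et al. 06]). Thus $\rho(\alpha,s)=sR$, where
$$R=R_\beta=\beta(\beta I+L)^{-1},\qquad \beta=\frac{2\alpha}{1-\alpha}.$$
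We use $\alpha$ and $\beta$ interchangeably. The matrix $R$ is stochastic and self-adjoint, with eigenvalues $r_i=\beta/(\beta+\lambda_i)$, and
$$LR=\beta(I-R).\tag{2.1}$$

A *clustering* $\mathcal S$ is a family of disjoint nonempty subsets of $V$. Vertices in no cluster are *outliers*. We write $\Pi_{\mathcal S}$ for the orthogonal projection onto the span of the functions $1_S$, $S\in\mathcal S$. A sequence of clusterings $\mathcal S_0,\dots,\mathcal S_J$ is a *hierarchy* if, whenever $i<j$, each cluster of $\mathcal S_j$ either lies in a cluster of $\mathcal S_i$ or meets none of them.

Throughout, $2\le p\le\infty$. The $\ell_p$ norm of a sequence is $|a_i|_p$, and $\|X\|_p=|\sigma_i(X)|_p$ is the Schatten norm, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. A projection of rank $s$ has norm $s^{1/p}$, with $0^{1/\infty}=0$. The symbol $\lesssim$ hides an absolute constant, independent of $p$. The reader may wish to keep in mind $p=2$, when $|a_i|_{p/2}$ is simply a sum.

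We use four standard facts; see [Bhatia 97] for the first two.

**(M1)** If $B\succeq0$ and the $x_i$ are orthonormal, then $(\langle x_i,Bx_i\rangle)$ is weakly majorized by the eigenvalues of $B$. In particular, its $\ell_r$ norm is at most $\|B\|_r$ for $r\ge1$.

**(M2)** $\|XY\|_p\le|\sigma_i(X)\sigma_i(Y)|_p$.

**(M3)** If $H$ has columns $h_i$ and each vertex lies in at most $s$ of their supports, then
$$\big|\,\|h_i\|^2\big|_{p/2}\le\|H\|_p^2\le s\,\big|\,\|h_i\|^2\big|_{p/2}.$$
The left inequality is (M1) for $H^*H$ and needs no condition on the supports. The right one follows from $H^*H\preceq s\,\mathrm{diag}(\|h_i\|^2)$.

**(M4)** If $Q,\Pi$ are orthogonal projections with $s=\operatorname{rank}Q-\operatorname{rank}\Pi\ge0$, then
$$\|Q-\Pi\|_p\le2\|(I-\Pi)Q\|_p\le2\|(I-Q)\Pi\|_p+2s^{1/p}.$$
Indeed, $Q-\Pi=Q(I-\Pi)-(I-Q)\Pi$. Since $Q\Pi Q$ and $\Pi Q\Pi$ have the same nonzero eigenvalues, the nonzero singular values of $(I-\Pi)Q$ are those of $(I-Q)\Pi$ together with $s$ extra copies of $1$.

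## 3. PageRank Variance and Clustering Error Measures

The PageRank variance and the cluster variance of [Chung and Tsiatas 12] are
$$\Phi(\alpha)=\sum_vd_v\big|(\rho(\alpha,v)-\rho(\alpha,\rho(\alpha,v)))D^{-1/2}\big|^2=\|R-R^2\|_2^2,$$
$$\Psi(\alpha)=\sum_vd_v\big|(\rho(\alpha,\rho(\alpha,v))-\pi)D^{-1/2}\big|^2=\|R^2\|_2^2-1,$$
where $\pi$ is the stationary distribution.

Let $\pi_S$ denote $\pi$ conditioned on $S$. If $S$ were a perfect cluster, each $v\in S$ would have $\rho(\alpha,v)=\pi_S$. The natural error of a clustering is therefore
$$\sum_{S\in\mathcal S}\sum_{v\in S}d_v\big|(\rho(\alpha,v)-\pi_S)D^{-1/2}\big|^2+\sum_{v\text{ outlier}}d_v\big|\rho(\alpha,v)D^{-1/2}\big|^2=\|R-\Pi_{\mathcal S}\|_2^2.\tag{3.1}$$
Outliers are charged for, and discarding a perfect cluster costs $1$ whatever its volume.

For any orthogonal projection $\Pi$ we have $R-R^2=(R-\Pi)(\tfrac12I-R)+(\tfrac12I-\Pi)(R-\Pi)$. Hence
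$$\|R-R^2\|_p\le\|R-\Pi\|_p,\tag{3.2}$$
so no clustering has error below $\Phi(\alpha)=\sum_ir_i^2(1-r_i)^2$.

In the other direction, the trees of a suitable random spanning forest form a partition with $\mathbb E\,\Pi=R$ [Pilavcı et al. 21]. Its expected error is $\sum_ir_i(1-r_i)$. This can be arbitrarily large while $\Phi(\alpha)$ is arbitrarily small. We will show that (3.2) is always tight up to a constant.

For this we measure cuts by PageRank. The weights $\kappa(u,v)=d_uR(u,v)$ are symmetric and nonnegative, and they have the same degrees $d_u$ as $G$. Define
$$c(A,B)=\sum_{u\in A,\,v\in B}\kappa(u,v),\qquad c(A)=c(A,\bar A),\qquad \phi(A)=\frac{c(A)}{\mathrm{vol}(A)},$$
$$\mathcal D(f)=\langle f,(I-R)f\rangle=\sum_{\{u,v\}}\kappa(u,v)(f(u)-f(v))^2\le\|f\|^2.$$
Let $\mathcal D_S$ be the same sum over pairs inside $S$. Alongside $\phi(S)=\mathcal D(x_S)$ we use its smoothed version
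$$\eta(S)=\mathcal D(Rx_S)=\langle x_S,R^2(I-R)x_S\rangle.$$

## 4. The PageRank-Hierarchy Algorithm

Fix the constants
$$\tau=\frac1{48},\qquad K=4096,\qquad\gamma=\frac{\tau^2}{512},\qquad\epsilon=\frac\gamma8\Big(\frac{\tau}{4000}\Big)^2.$$
We call a nonempty set $S$

- *good* if $\phi(S)\le\tau/4$;
- *tight* if $\phi(A)\ge\phi(S)$ for every nonempty $A\subseteq S$;
- *cohesive* if $\mathcal D_S(f)\ge\gamma\|f1_S\|^2$ whenever $\langle f,1_S\rangle=0$.

The first algorithm finds rough clusters, called cores, at one resolution. It is a local search in the spirit of [Oveis Gharan and Trevisan 14], and its moves are constructed in Section 5.

**Algorithm 1: PageRank-cores**

*Input:* $G$ and $0<\beta\le2$. *Output:* a clustering.

Let $k_0$ and $m$ be the numbers of eigenvalues of $R$ in $[1-\epsilon,1]$ and in $(\epsilon,1-\epsilon)$, respectively. Start with $\mathcal F=\emptyset$, and repeatedly perform the first move that applies.

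1. *Shrink.* If $S\in\mathcal F$ is not tight, replace it by a nonempty subset minimizing $\phi$.
2. *Smooth.* If $S\in\mathcal F$ has $\phi(S)>K\eta(S)$, replace it by the set from Lemma 5.1.
3. *Split.* If $S\in\mathcal F$ is good but not cohesive, replace it by the two sets from Lemma 5.2.
4. *Rebuild.* Suppose $\mathcal F$ has $l$ good sets and $b$ others, and $k_0-l>\max(m,512b)$. Replace the $b$ others by the sets from Lemma 5.3, applied with $k=k_0-l$, $\theta=8\epsilon/\gamma$, and $U$ the complement of the union of the good sets.

When no move applies, return the good sets.

The second algorithm selects a few resolutions, sharpens their cores by a PageRank vote, and nests the results. The resolutions are chosen using
$$a(\beta)=\Big|\Big(\frac{\lambda_i}{(\beta+\lambda_i)^2}\Big)_{i\ge2}\Big|_p .$$
This function is continuous on $[0,\infty)$ and decreases strictly to $0$. For $\beta>0$,
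$$\|R-R^2\|_p=\beta a(\beta),\qquad\Big\|\frac{dR}{d\beta}\Big\|_p=a(\beta).\tag{4.1}$$

**Algorithm 2: PageRank-hierarchy**

*Input:* $G$ and $p$. *Output:* clusterings $\mathcal S_0,\dots,\mathcal S_J$.

Define $\beta_j$ by $a(\beta_j)=64^{-j}a(0)$, and let $J$ be least with $\beta_J\ge2$. Write $R_j=R_{\beta_j}$. Let $\mathcal S_0=\{V\}$, and let $\mathcal S_J=\mathcal A_J$ be the partition into singletons. For $j=J-1,\dots,1$ do the following.

1. Run *PageRank-cores* at $\beta_j$.
2. For each core $S$, choose $t\in[\frac12,\frac23]$ so that $T=\{v:R_j1_S(v)>t\}$ minimizes
$$\mathrm{cost}_j(T)=\sum_{j<s<J}3^{s-j}\|(I-R_s)1_T\|^2 .$$
Call the family of these sets $\mathcal T_j$.
3. For $T\in\mathcal T_j$, let $\tilde T$ be the union of the parts $A\in\mathcal A_{j+1}$ with $\mathrm{vol}(A\cap T)>\mathrm{vol}(A)/2$. Let $\mathcal S_j$ consist of the nonempty sets $\tilde T$.
4. Let $\mathcal A_j$ be the partition consisting of $\mathcal S_j$ and the unused parts of $\mathcal A_{j+1}$.

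We assign to $\alpha$ the level $j(\alpha)=J$ if $\beta\ge2$, and otherwise the level $j$ with $\beta_j\le\beta<\beta_{j+1}$. In statements about running time, real arithmetic, symmetric eigendecomposition and solving for $\beta_j$ count as elementary steps.

**Theorem 4.1.** *There is an absolute constant $C$ such that for every connected weighted graph $G$ and every $p\in[2,\infty]$, PageRank-hierarchy returns a hierarchy with $J\le1+\log_8(4/\lambda_2)$ satisfying*
$$\|R-R^2\|_p\le\min_{\mathcal S}\|R-\Pi_{\mathcal S}\|_p\le\|R-\Pi_{\mathcal S_{j(\alpha)}}\|_p\le C\|R-R^2\|_p$$
*for all $\alpha\in(0,1)$. In particular, for $p=2$ the error (3.1) of $\mathcal S_{j(\alpha)}$ lies between $\Phi(\alpha)$ and $C^2\Phi(\alpha)$. For integer weights, the number of steps is polynomial in $n$ and $\log\mathrm{vol}(V)$.*

The theorem explains the rule of making $\Phi$ small and $\Psi$ large: $\Psi$ counts the clusters, and $\Phi$ bounds their total defect.

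**Corollary 4.2.** *Take $p=2$ and $\mathcal S=\mathcal S_{j(\alpha)}$. Then:*

*(i)* $\big|\sqrt{|\mathcal S|}-\sqrt{1+\Psi(\alpha)}\big|\lesssim\sqrt{\Phi(\alpha)}$.

*(ii)* $\sum_{S\in\mathcal S}\sum_{v\in S}\pi_S(v)\,\|\rho(\alpha,v)-\pi_S\|_{TV}^2\lesssim\Phi(\alpha)$.

*(iii) There is a set of at most $|\mathcal S|+1$ centers $z$ whose PageRank $k$-means cost $\mu=\sum_vd_v\min_z|(\rho(\alpha,v)-\rho(\alpha,z))D^{-1/2}|^2$ satisfies $\mu\lesssim\Phi(\alpha)$.*

## 5. Several Facts about PageRank Cuts

We use two forms of Cheeger's inequality for the weights $\kappa$; see [Lee et al. 14, Lemma 2.2] and [Chung 97]. In both, the set is found by a sweep.

- Every $f\ne0$ has a nonempty set $A$ in its support with $\phi(A)\le\sqrt{2\mathcal D(f)}/\|f\|$.
- If $S$ is not cohesive, some nonempty $A\subset S$ has $\mathrm{vol}(A)\le\mathrm{vol}(S)/2$ and $c(A,S\setminus A)\le\sqrt{2\gamma}\,\mathrm{vol}(A)$. This is the usual inequality for the graph on $S$, with loops added to preserve degrees.

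If $S$ is tight and $A\subseteq S$, then
$$c(A,\bar S)\le c(A,S\setminus A)+\phi(S)\mathrm{vol}(A).\tag{5.1}$$
This follows from $c(S)-c(A,\bar S)+c(A,S\setminus A)=c(S\setminus A)\ge\phi(S)\mathrm{vol}(S\setminus A)$. The same inequality is used in [Lau 26, Li 26].

The first lemma improves a set by diffusing its indicator and thresholding. This idea appears in [Kun 16].

**Lemma 5.1.** *Let $\mathcal F$ be a clustering whose sets are tight and have $\phi\le\tau$. If $S\in\mathcal F$ has $\phi(S)>K\eta(S)$, then one can find a nonempty set $S'$, disjoint from the other sets of $\mathcal F$, with $\phi(S')\le\phi(S)/2$.*

*Proof.* Let $g=R1_S$ and $Z=\{|g-1_S|\ge1/3\}$. Since $\sum_vd_v|g(v)-1_S(v)|=2c(S)$, we have $\mathrm{vol}(Z)\le6c(S)$.

For $t\in(\frac13,\frac23)$, the set $T=\{g>t\}$ agrees with $S$ outside $Z$. So a pair cut by $T$ is cut by $S$ or meets $Z$, and such pairs have total weight at most $7c(S)$. For uniform $t$, the pair $\{u,v\}$ is cut with probability at most $3|g(u)-g(v)|$. By Cauchy–Schwarz, some $t$ gives
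$$c(T)\le3\sqrt{7c(S)\mathcal D(g)}\le3\sqrt{7/K}\;c(S)\le c(S)/8.$$

Now remove the other sets $S^*\in\mathcal F$ from $T$, one at a time. By (5.1), removing $A=T\cap S^*$ changes the cut by
$$c(A,T\setminus A)-c(A,\bar T)\le c(A,\overline{S^*})-c(A,S^*\setminus A)\le\tau\,\mathrm{vol}(A).$$
All removed vertices lie in $Z$. The final set $S'$ therefore has $c(S')\le(\frac18+6\tau)c(S)=c(S)/4$. It contains $S\setminus Z$, which has volume at least $\mathrm{vol}(S)/2$. □

**Lemma 5.2.** *A tight set $S$ that is not cohesive can be split into two nonempty sets, each with $\phi\le\phi(S)+\tau/8$.*

*Proof.* Since $\sqrt{2\gamma}=\tau/16$, Cheeger's inequality gives a split in which each part $A$ has $c(A,S\setminus A)\le\tau\,\mathrm{vol}(A)/16$. By (5.1), $c(A)\le2c(A,S\setminus A)+\phi(S)\mathrm{vol}(A)$. □

The next lemma uses the radial localization of [Lee et al. 14]. A tensor power of the embedding removes the dependence on the dimension.

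**Lemma 5.3.** *Let $U\subseteq V$, $k\ge1$ and $\theta\le1/1600$. Among functions supported on $U$, suppose that $\mathcal D(f)\le\theta\|f\|^2$ holds on a subspace of dimension $k$, and that $\mathcal D(f)\le\frac14\|f\|^2$ holds on no subspace of dimension greater than $2k$. Then one can find at least $k/256$ disjoint nonempty subsets of $U$ with $\phi\le2000\sqrt\theta$.*

*Proof.* Let the coordinates of $F:V\to\mathbb R^k$ be an orthonormal basis of the first subspace. Summing over coordinates, $\mathcal D(F)\le\theta k$. On the support of $F$, put $\xi_v=F(v)/|F(v)|$ and $\nu(v)=d_v|F(v)|^2$. Then $\nu$ has total mass $k$, and
$$\sum_v\nu(v)(\xi_v\cdot y)^2=1\quad\text{for every unit vector }y.\tag{5.2}$$
Let $B(u,r)$ be the closed ball in the pseudometric $\mathrm{dist}(u,v)=\min_\pm|\xi_u\pm\xi_v|$. Since $|\xi_u\cdot\xi_v|=1-\mathrm{dist}(u,v)^2/2$, equation (5.2) gives $\nu(B(u,\frac12))\le2$.

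We first show that many small balls are heavy. Let $F'(v)=|F(v)|\,\xi_v^{\otimes200}$, with $F'=0$ where $F=0$. The inequality $1-t^{200}\le200(1-t)$ on $[-1,1]$ gives $|F'(u)-F'(v)|^2\le200|F(u)-F(v)|^2$. Hence $\mathcal D(F')\le200\theta k$.

Let $X=\sum_f\langle\cdot,f\rangle f$, where $f$ runs over the coordinates of $F'$, so that $\operatorname{tr}X=k$. Compress $I-R$ to functions supported on $U$, and let $E$ be the spectral projection of this compression for $[0,\frac14]$. Then $\operatorname{rank}E\le2k$, and $\operatorname{tr}(EX)\ge k-4\mathcal D(F')\ge k/2$. Therefore
$$\sum_{u,v}\nu(u)\nu(v)(\xi_u\cdot\xi_v)^{400}=\|X\|_2^2\ge\frac{(k/2)^2}{2k}=\frac k8 .$$
By (5.2), the pairs at distance greater than $1/8$ contribute at most $(127/128)^{398}k<k/16$. Thus $\sum_u\nu(u)\nu(B(u,\frac18))\ge k/16$.

Call $u$ heavy if $\nu(B(u,\frac18))\ge1/32$. The other vertices contribute at most $k/32$ to the last sum, so the heavy ones have mass at least $k/64$. Choose a maximal set of heavy vertices $u_1,\dots,u_N$ at pairwise distance greater than $1/2$. The balls $B(u_i,\frac12)$ cover the heavy vertices, so $N\ge k/128$.

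The functions $f_i(v)=|F(v)|\,(1-4\,\mathrm{dist}(v,u_i))_+$ have disjoint supports in $U$, and $\|f_i\|^2\ge1/128$. From
$$|F(u)-F(v)|^2=(|F(u)|-|F(v)|)^2+|F(u)||F(v)|\,|\xi_u-\xi_v|^2$$
we get $|f_i(u)-f_i(v)|\le5|F(u)-F(v)|$. Each pair meets at most two supports, so $\sum_i\mathcal D(f_i)\le50\theta k\le6400\theta N$. At least half of the $f_i$ therefore have $\mathcal D(f_i)\le12800\theta$. Sweeping these functions gives the required sets. □

## 6. Analyzing the PageRank-Hierarchy Algorithm

We first work at a fixed $\beta\le2$. Let $q=k_0+m$, and let $Q$ be the spectral projection of $R$ for its $q$ eigenvalues greater than $\epsilon$. The first lemma says that each intermediate eigenvalue costs only a bounded number of cores.

**Lemma 6.1.** *PageRank-cores terminates. Its output $S_1,\dots,S_l$ consists of good cohesive sets with $\phi(S_i)\le K\eta(S_i)$, and $0\le q-l\lesssim m$.*

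*Proof.* If $f$ lies in the span of the indicators of disjoint good sets, then $(x-y)^2\le2x^2+2y^2$ gives
$$\mathcal D(f)\le\tfrac\tau2\|f\|^2.\tag{6.1}$$
Suppose there are $l$ good sets, and let $U$ be the complement of their union. Let $\mathcal Y$ be a space of functions supported on $U$ on which $\mathcal D\le\frac14\|\cdot\|^2$. On the orthogonal sum of $\mathcal Y$ and the span of the good indicators, we have $\mathcal D\le\frac12\|\cdot\|^2$. The min–max principle gives
$$\dim\mathcal Y+l\le q.\tag{6.2}$$
In particular, $l\le q$.

Next we check that *Rebuild* can be carried out. Here $k=k_0-l>m$, so (6.2) gives $\dim\mathcal Y\le2k$. The span of the first $k_0$ eigenfunctions has a $k$-dimensional subspace orthogonal to the good indicators. All good sets are cohesive, since *Split* does not apply. So each $f$ in this subspace satisfies
$$\gamma\|f1_{\bar U}\|^2\le\mathcal D(f)\le\epsilon\|f\|^2 .$$
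It follows that $\|f1_U\|^2\ge\frac12\|f\|^2$ and
$$\mathcal D(f1_U)\le2\mathcal D(f)+2\|f1_{\bar U}\|^2\le(8\epsilon/\gamma)\|f1_U\|^2 .$$
Lemma 5.3 now yields at least $k/256>2b$ sets in $U$ with $\phi\le\tau/2$.

Every move keeps the sets disjoint with $\phi\le\tau$, and it increases the potential $\sum_{S\in\mathcal F}(\tau-\phi(S))$. There are finitely many clusterings, so the algorithm stops. For later use, note that *Split* and *Rebuild* each raise the potential by at least $\tau/2$.

At termination, all sets have $\phi\le K\eta$, the good ones are cohesive, and $k_0-l\le\max(m,512b)$. It remains to bound $b$. Let $E$ be the spectral projection of $R$ for $(\epsilon,1-\epsilon)$. A set $S\in\mathcal F$ that is not good has
$$\frac{\tau}{4K}<\eta(S)\le\epsilon+\|Ex_S\|^2 ,$$
so $\|Ex_S\|^2\ge\tau/(8K)$. The $x_S$ are orthonormal and $\operatorname{tr}E=m$. Hence $b\le8Km/\tau$. □

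Each core may still carry a constant error, which is too much when there are many cores. We remove this error using the functions $g_i=R1_{S_i}$, which satisfy $g_i\ge0$ and $\sum_ig_i\le1$. By (2.1), their normalized energies in $G$ are
$$e_i=\frac{\mathcal E(g_i)}{\mathrm{vol}(S_i)}=\beta\langle x_{S_i},(R-R^2)x_{S_i}\rangle.\tag{6.3}$$
This identity is the property of PageRank on which the proof depends. Order the cores so that $e_1\ge e_2\ge\cdots$, and put
$$\Gamma=m^{2/p}+\big|e_i/\lambda_{q+i}\big|_{p/2},\qquad 1\le i\le\min(l,n-q).$$

By (M1), $|e_i|_p\le\beta\|R-R^2\|_p$. For $i>q$ we have $\beta/\lambda_i=r_i/(1-r_i)\le4r_i(1-r_i)$. Each of the $m$ intermediate eigenvalues has $r_i(1-r_i)\ge\epsilon/2$. Cauchy–Schwarz now gives the first of the following bounds, and the second holds eigenvalue by eigenvalue:
$$\Gamma\lesssim\|R-R^2\|_p^2,\qquad\|R-Q\|_p\le\epsilon^{-1}\|R-R^2\|_p.\tag{6.4}$$

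For $\psi:[0,1]\to[0,1]$, let $H_\psi$ be the operator with columns $\psi(g_i)/\sqrt{\mathrm{vol}(S_i)}$.

**Lemma 6.2.** *If $\psi$ is $\Lambda$-Lipschitz and vanishes on $[0,\frac13]$, then:*

*(i)* $\|(I-Q)H_\psi\|_p^2\le4\Lambda^2\Gamma$.

*(ii)* $\|(I-R_{\beta'})H_\psi\|_p^2\le4\Lambda^2\,\|R-R^2\|_p^2\;a(\beta')/a(\beta)$ *for every $\beta'>0$.*

*Proof.* At each vertex at most two of the $g_i$ exceed $1/3$. So each edge meets the supports of at most four columns, and
$$\mathcal E(H_\psi y)\le4\Lambda^2\sum_ie_iy_i^2\qquad(y\in\mathbb R^l).$$
Thus $\sigma_i(L^{1/2}H_\psi)^2\le4\Lambda^2e_i$.

Write $I-Q=XL^{1/2}$, where the nonzero singular values of $X$ are $\lambda_{q+i}^{-1/2}$. Then (M2) gives (i).

Likewise $I-R_{\beta'}=X'L^{1/2}$ with $X'=L^{1/2}(\beta'I+L)^{-1}$, and $|\sigma_i(X')^2|_p=a(\beta')$. By (M2) and Cauchy–Schwarz, the left side of (ii) is at most $4\Lambda^2a(\beta')|e_i|_p$. Finally, $|e_i|_p\le\beta\|R-R^2\|_p=\|R-R^2\|_p^2/a(\beta)$. □

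We now show that few vertices have an undecided vote. Let $M_i=\{\frac12\le g_i\le\frac34\}$.

**Lemma 6.3.** $\big|\mathrm{vol}(M_i)/\mathrm{vol}(S_i)\big|_{p/2}\lesssim\Gamma$.

*Proof.* Let $Y$ be the set of vertices at which some $g_i$ lies in $(\frac38,\frac78)$. On $Y\cap S_j$ we have $g_j<7/8$, because $\sum_ig_i\le1$. Since $\sum_{v\in S_j}d_v(1-g_j(v))=c(S_j)$,
$$\mathrm{vol}(Y\cap S_j)\le8c(S_j)\le2\tau\,\mathrm{vol}(S_j).$$
Let $f$ lie in the span of the core indicators. Then $\|f1_Y\|^2\le2\tau\|f\|^2$, and (6.1) gives $\|(I-Q)f\|^2\le\tau\|f\|^2$. Consequently
$$\|1_YQf\|\le\frac{\sqrt{2\tau}+\sqrt\tau}{\sqrt{1-\tau}}\,\|Qf\|\le\tfrac12\|Qf\| .$$
The functions $Qf$ form a space of dimension $l$. Let $Q'$ be the projection onto it. We have shown that $\|Q'1_Y\|_\infty\le1/2$, where $1_Y$ acts by multiplication. By Lemma 6.1, $Q-Q'$ is a projection of rank $q-l\lesssim m$.

Choose an $8$-Lipschitz $\psi$ that equals $1$ on $[\frac12,\frac34]$ and vanishes outside $(\frac38,\frac78)$, and let $H=H_\psi$. Its columns are supported on $Y$. Their squared norms are at most $8/3$, by Markov's inequality and $\sum_vd_vg_i(v)=\mathrm{vol}(S_i)$. So $\|H\|_\infty^2\le16/3$ by (M3). Using Lemma 6.2(i),
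$$\|H\|_p\le\|Q'H\|_p+\|(Q-Q')H\|_p+\|(I-Q)H\|_p\le\tfrac12\|H\|_p+O(m^{1/p})+16\sqrt\Gamma .$$
Hence $\|H\|_p^2\lesssim\Gamma$. Since $\psi(g_i)\ge1_{M_i}$, the lemma follows from (M3). □

**Lemma 6.4.** *Choose any thresholds $t_i\in[\frac12,\frac23]$, and let $T_i=\{g_i>t_i\}$. These sets form a clustering $\mathcal T$ with $\mathrm{vol}(T_i)\ge\mathrm{vol}(S_i)/2$, and*
$$\|Q-\Pi_{\mathcal T}\|_p^2\lesssim\Gamma,\qquad\|R-\Pi_{\mathcal T}\|_p\lesssim\|R-R^2\|_p .$$

*Proof.* The sets are disjoint because $\sum_ig_i\le1$. The volume bound follows from $\mathrm{vol}(S_i\setminus T_i)\le3c(S_i)$.

Let $H$ have columns $1_{T_i}/\sqrt{\mathrm{vol}(S_i)}$. Let $\psi$ rise linearly from $0$ to $1$ on $[\frac12,\frac23]$ and be constant on either side. The functions $1_{T_i}-\psi(g_i)$ have disjoint supports and are bounded in absolute value by $1_{M_i}$. So $\|H-H_\psi\|_p^2\lesssim\Gamma$, by (M3) and Lemma 6.3. With Lemma 6.2(i), this gives
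$$\|(I-Q)\Pi_{\mathcal T}\|_p^2\le2\|(I-Q)H\|_p^2\lesssim\Gamma .$$
Now apply (M4), Lemma 6.1 and (6.4). □

This settles a single resolution. To nest the clusterings we need two more properties. The first is that a set which PageRank nearly preserves cannot cut deeply into the clusters. For a clustering $\mathcal T$ and $B\subseteq V$, define
$$\mathrm{cross}(\mathcal T,B)=\sum_{T\in\mathcal T}\min\{\mathrm{vol}(T\cap B),\mathrm{vol}(T\setminus B)\}.$$

**Lemma 6.5.** *For $\mathcal T$ as in Lemma 6.4 and every $B\subseteq V$, we have $\mathrm{cross}(\mathcal T,B)\lesssim\|(I-R)1_B\|^2$.*

*Proof.* Let $y=|(I-R)1_B|$. Then $y(v)$ is the mass that $\rho(\alpha,v)$ places on the side of $(B,\bar B)$ not containing $v$. Choose $B_i\in\{B,\bar B\}$ so that $A_i=S_i\cap B_i$ has at most half the volume of $S_i$. Cohesion, applied to $1_{A_i}$ minus its mean on $S_i$, gives
$$\tfrac\gamma2\mathrm{vol}(A_i)\le c(A_i,S_i\setminus A_i)\le\langle1_{A_i},y\rangle .$$
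Summing over $i$ and using Cauchy–Schwarz, we get $\sum_i\mathrm{vol}(A_i)\le4\gamma^{-2}\|y\|^2$.

If $v\in T_i\cap B_i$, then $\frac12<g_i(v)\le R1_{A_i}(v)+y(v)$, so one of the last two terms exceeds $1/4$. By Markov's inequality,
$$\sum_i\mathrm{vol}(T_i\cap B_i)\le4\sum_i\mathrm{vol}(A_i)+16\|y\|^2\lesssim\|y\|^2 .\qquad\square$$

The second property is that well-chosen clusters are preserved more and more accurately at finer resolutions.

**Lemma 6.6.** *Let $1\le j<J$. Let $S_i$ be the cores at level $j$, and let $T_i$ be the sets chosen for them by PageRank-hierarchy. Then*
$$\big|\mathrm{cost}_j(T_i)/\mathrm{vol}(S_i)\big|_{p/2}\lesssim\|R_j-R_j^2\|_p^2 .$$

*Proof.* Fix $s>j$, and put $\zeta=4^{j-s}/12$. Let $t$ be uniform in $[\frac12,\frac23]$. Let $\psi_t$ rise linearly from $0$ to $1$ on $[t,t+\zeta]$ and be constant on either side. The function $1_{\{g_i>t\}}-\psi_t(g_i)$ takes values in $[0,1]$ and vanishes outside $M_i$. At each vertex it is nonzero with probability at most $6\zeta$. Thus
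$$\mathbb E\|(I-R_s)1_{\{g_i>t\}}\|^2\le2\,\mathbb E\|(I-R_s)\psi_t(g_i)\|^2+12\zeta\,\mathrm{vol}(M_i).$$
Divide by $\mathrm{vol}(S_i)$ and take the $\ell_{p/2}$ norm over $i$. For the first term use convexity of the norm, (M3) and Lemma 6.2(ii). For the second use Lemma 6.3 and (6.4). The result is
$$\left|\frac{\mathbb E\|(I-R_s)1_{\{g_i>t\}}\|^2}{\mathrm{vol}(S_i)}\right|_{p/2}\lesssim(\zeta^{-2}64^{j-s}+\zeta)\|R_j-R_j^2\|_p^2\lesssim4^{j-s}\|R_j-R_j^2\|_p^2 .$$
Multiply by $3^{s-j}$ and sum the geometric series over $s$. For each $i$, the minimum cost is at most the expected cost. □

We can now prove the main theorem. Each level of nesting multiplies the earlier errors by at most $3$, while each finer level contributes a term smaller by a factor of $4$.

*Proof of Theorem 4.1.* Each partition $\mathcal A_j$ is a coarsening of $\mathcal A_{j+1}$ and contains $\mathcal S_j$, so the output is a hierarchy. Comparing terms gives $a(2)\ge(\lambda_2/4)^2a(0)$, which yields the bound on $J$. The first inequality of the theorem is (3.2), and the second is trivial.

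Put $\delta_j(B)=\mathrm{cross}(\mathcal A_j,B)$. This is the least value of $\mathrm{vol}(B\triangle B')$ over unions $B'$ of parts of $\mathcal A_j$. We claim that for $1\le j<J$,
$$\delta_j(B)\le3\delta_{j+1}(B)+2\,\mathrm{cross}(\mathcal T_j,B).\tag{6.5}$$
Let $B'$ attain $\delta_{j+1}(B)$, and let $T\in\mathcal T_j$. Each part of $\mathcal A_{j+1}$ in $\tilde T$ has more than half of its volume in $T$. Hence $\mathrm{vol}(\tilde T\cap B')\le2\,\mathrm{vol}(T\cap B')$, and the same holds for the complement of $B'$. The unused parts are not cut by $B'$. Therefore
$$\delta_j(B')\le2\,\mathrm{cross}(\mathcal T_j,B')\le2\,\mathrm{cross}(\mathcal T_j,B)+2\,\mathrm{vol}(B\triangle B').$$
Together with $\delta_j(B)\le\delta_j(B')+\mathrm{vol}(B\triangle B')$, this proves (6.5).

Since $\delta_J=0$, iterating (6.5) and applying Lemma 6.5 at each level gives
$$\mathrm{vol}(T\triangle\tilde T)=\delta_{j+1}(T)\lesssim\mathrm{cost}_j(T)\qquad(T\in\mathcal T_j).$$
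We have $(I-\Pi_{\mathcal S_j})1_T=(I-\Pi_{\mathcal S_j})(1_T-1_{\tilde T})$, and each vertex lies in at most two of the sets $T\triangle\tilde T$. Also $|\mathcal T_j|\ge|\mathcal S_j|$. By (M4), (M3), Lemma 6.6 and the volume bound in Lemma 6.4,
$$\|\Pi_{\mathcal T_j}-\Pi_{\mathcal S_j}\|_p^2\le8\left|\frac{\mathrm{vol}(T\triangle\tilde T)}{\mathrm{vol}(T)}\right|_{p/2}\lesssim\|R_j-R_j^2\|_p^2 .$$
Combining this with Lemma 6.4 and (4.1), we obtain
$$\|R_j-\Pi_{\mathcal S_j}\|_p\lesssim\beta_ja(\beta_j).$$
This also holds for $j=0$, where $\beta_0=0$ and $R_0=\lim_{\beta\to0}R_\beta=\Pi_{\{V\}}$.

Now suppose $\beta<2$ and $\beta_j\le\beta<\beta_{j+1}$. By (4.1), $\|R-R_j\|_p\le(\beta-\beta_j)a(\beta_j)$. Hence
$$\|R-\Pi_{\mathcal S_j}\|_p\lesssim\beta a(\beta_j)\le64\,\beta a(\beta)=64\|R-R^2\|_p .$$
If $\beta\ge2$, then $R\succeq I/2$ and $\Pi_{\mathcal S_J}=I$, so $\|R-\Pi_{\mathcal S_J}\|_p\le2\|R-R^2\|_p$.

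It remains to count steps. The potential in Lemma 6.1 lies in $[0,\tau n]$, so one run of *PageRank-cores* makes at most $2n$ *Split* and *Rebuild* moves. For integer weights we have the standard bound $\lambda_2\ge1/(n\,\mathrm{vol}(V))$, and every nonempty $S\ne V$ has
$$\phi(S)\ge(1-r_2)\frac{\mathrm{vol}(\bar S)}{\mathrm{vol}(V)}\ge\frac{\lambda_2}{4\,\mathrm{vol}(V)}.$$
So after each such move, every set is smoothed $O(\log\mathrm{vol}(V))$ times before the next one, and it is shrunk at most once more than that. *Shrink* is a parametric minimum cut problem [Gallo et al. 89], and the other moves use eigenvectors and sweeps. Each core has at most $n$ distinct threshold sets. □

*Proof of Corollary 4.2.* Write $\Pi=\Pi_{\mathcal S}$. Then $\|\Pi\|_2^2=|\mathcal S|$, $\|R^2\|_2^2=1+\Psi$ and $\|\Pi-R^2\|_2\le(C+1)\sqrt\Phi$, which gives (i).

The total variation distance in (ii) is $\sum_{u\in S}(\pi_S(u)-R(v,u))_+$. By Cauchy–Schwarz, this is at most $\sqrt{\mathrm{vol}(S)}\,|(\rho(\alpha,v)-\pi_S)D^{-1/2}|$. Now use (3.1).

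For (iii), make the outliers, if there are any, into one more cluster, and call the new projection $\Pi'$. Using the distributions $\pi_S$ as centers gives $\mu\le\|(I-\Pi')R\|_2^2=\|(I-\Pi')(R-\Pi)\|_2^2\le C^2\Phi$. □

To see why outliers must be allowed, consider a star with $s$ leaves and edge weights $1/s$, with loops making every degree $1$. Its eigenvalues are $0$, $1/s$ with multiplicity $s-1$, and $1+1/s$. At $\beta=s^{-1/4}$ we have $\Phi\le2/\sqrt s$. As $s\to\infty$, the diagonal of $R$ tends to $1$ at the leaves and to $0$ at the center. In a partition of all of $V$, either the center is alone and has diagonal entry $1$ in $\Pi$, or some leaf has diagonal entry at most $1/2$. Every partition therefore has error at least $1/4-o(1)$.

## 7. A Spectral Clustering Algorithm Using PageRank

Fix an orthonormal eigenbasis $f_1,\dots,f_n$ of $L$, ordered by eigenvalue, and let $Q_k$ be the projection onto the span of $f_1,\dots,f_k$. Spectral clustering looks for $k$ clusters whose projection is close to $Q_k$. We show that one run of *PageRank-cores* finds such clusters. The error is governed by pairing the eigenvalues outward from position $k$:
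$$\theta_j=\frac{\lambda_{k+1-j}}{\lambda_{k+j}},\qquad1\le j\le\min(k,n-k).$$

**Theorem 7.1.** *For every connected weighted graph and every $1\le k<n$, there is a clustering $\mathcal S$ with exactly $k$ clusters such that*
$$\|Q_k-\Pi_{\mathcal S}\|_p^2\lesssim|\theta_j|_{p/2}\qquad\text{for all }p\in[2,\infty].$$
*In particular, $\|Q_k-\Pi_{\mathcal S}\|_2^2\lesssim\sum_j\lambda_{k+1-j}/\lambda_{k+j}$. The clustering can be found in polynomial time, in the sense of Theorem 4.1.*

*Proof.* The sequence $\theta_j$ is nonincreasing. Let $s$ be the number of its terms exceeding $\epsilon^2$, so that $s^{2/p}\lesssim|\theta_j|_{p/2}$.

If all terms exceed $\epsilon^2$, then $s=n-k$, because $\lambda_1=0$. For any $k$ clusters, both $I-Q_k$ and $I-\Pi_{\mathcal S}$ then have rank $s$, and we are done.

Otherwise $\lambda_{k-s}\le\epsilon^2\lambda_{k+s+1}$. Run *PageRank-cores* with $\beta=\epsilon\lambda_{k+s+1}$. Then $r_{k-s}\ge1-\epsilon$ and $r_{k+s+1}\le\epsilon$, so $m\le2s$ and $|q-k|\le s$. Take $\mathcal T$ from Lemma 6.4 with all thresholds equal to $1/2$.

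We need a better estimate for $\Gamma$ than (6.4). Write $x_i=x_{S_i}$. By Lemma 6.1,
$$\phi(S_i)\le K\langle x_i,R^2(I-R)x_i\rangle\le K\langle x_i,Q(I-R)x_i\rangle+K\epsilon^2\phi(S_i).$$
Here $K\epsilon^2\le1/2$, and $\beta(I-R)\preceq L$ by (2.1). With (6.3), this gives
$$e_i\le\beta\phi(S_i)\le2K\langle x_i,QLx_i\rangle .$$
By (M1), $(e_i)$ is weakly majorized by $2K(\lambda_q,\lambda_{q-1},\dots,\lambda_1)$. Summation by parts shows that this relation survives multiplication by the nonincreasing weights $1/\lambda_{q+i}$. Hence
$$|e_i/\lambda_{q+i}|_{p/2}\le2K\,|\lambda_{q+1-i}/\lambda_{q+i}|_{p/2}.$$
The ratios on the right are at most $1$. For $i>s$ they are at most $\theta_{i-s}$, since $|q-k|\le s$. Thus $\Gamma\lesssim s^{2/p}+|\theta_j|_{p/2}\lesssim|\theta_j|_{p/2}$.

Lemma 6.4 and $\|Q-Q_k\|_p\le s^{1/p}$ now give the required bound for $\mathcal T$. Its size $l$ satisfies $|l-k|\lesssim s$. If $l>k$, discard clusters. If $l<k$, split clusters or turn outliers into singletons. Either procedure reaches exactly $k$ clusters and changes $\Pi_{\mathcal T}$ by a projection of rank $|l-k|$. □

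The quantity $\frac12\|Q_k-\Pi_{\mathcal S}\|_2^2=k-\sum_{S\in\mathcal S}\|Q_kx_S\|^2$ is the degree-weighted $k$-means cost of the embedding $v\mapsto(f_1(v),\dots,f_k(v))$, with the outliers assigned to the origin. Merging the outliers into one of the clusters raises it by at most $1$. So on every graph, the optimal $k$-means cost of the spectral embedding is at most $1+O(\sum_j\theta_j)$.

Since $\sum_j\theta_j\le k\lambda_k/\lambda_{k+1}\le2kh_k/\lambda_{k+1}$, the bound in Theorem 7.1 is never more than a constant times that of [Macgregor and Sun 22]. It can be far smaller. For example, it can be $O(1)$ when $\lambda_k=\lambda_{k+1}$, where $kh_k/\lambda_{k+1}\ge k/2$.

To see that the bound is sharp, take $0<3x\le y\le1$ and put $\delta=2x/(y-x)\le1$. Form a path $u,v,w$ with both edge weights equal to $x$, and add loops so that the degrees are $1,\delta,1$. The eigenvalues are $0,x,y$, and $Q_2$ projects onto the span of $(1,1,1)$ and $(1,0,-1)$. In the orthonormal vertex basis,
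$$(Q_2)_{uv}=(Q_2)_{wv}=\frac{\sqrt\delta}{2+\delta},\qquad(Q_2)_{uu}-(Q_2)_{uw}=1 .$$
If a clustering puts $u$ and $w$ together, then $\Pi_{uu}=\Pi_{uw}$. Otherwise $\Pi_{uv}=0$ or $\Pi_{wv}=0$. In both cases, some entry of $Q_2-\Pi$ has square at least $\delta/9\ge2x/(9y)$.

Now take $s$ disjoint such paths with $x_1\ge\dots\ge x_s>0$ and $3x_1\le y_1\le\dots\le y_s\le1$, and let $k=2s$. Then $\theta_j=x_j/y_j$. Passing to diagonal blocks does not increase a Schatten norm, so every clustering satisfies
$$\|Q_k-\Pi\|_p^2\ge\tfrac29\,|\theta_j|_{p/2}.$$
Joining the paths by sufficiently light edges gives a connected graph for which this holds with $1/5$ in place of $2/9$. Thus Theorem 7.1 is sharp for every positive nonincreasing sequence of ratios bounded by $1/3$.

The same path shows that Theorem 4.1 fails for general reversible Markov matrices. The matrix $X=(1-\delta)Q_2+\delta Q_1$ is stochastic, reversible and positive semidefinite, and $\|X-X^2\|_p\le\delta$. Yet its distance from every clustering is at least $\sqrt\delta/3-\delta$, which is much larger than $\delta$ when $\delta$ is small.
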